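# The Sharp Horizon 2π/L for Multi-Step Algorithms without Corrector for Solving EPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that take many plain proximal steps and then average, with no extragradient corrector. They are applied to solvable pseudomonotone equilibrium problems in a Hilbert space. The bifunction is convex and lower semicontinuous in its second argument and satisfies Antipin's Lipschitz condition with constant $L$. In infinite dimensions it is also assumed to be monotone or weakly upper semicontinuous in its first argument. For Mann averaging of $k$ steps of size $\lambda$ with a fixed weight $\alpha$ (the Lookahead method), we prove that the threshold for weak convergence on all such problems is
$$k\lambda L=2\pi\Big(1-\frac{1+o(1)}{\sqrt{\alpha k}}\Big),\qquad k\to\infty .$$
We then classify all nonnegative averaging rules on a bounded time interval. For sufficiently small stepsizes, a rule solves every problem of the class if and only if it solves the planar rotations in the class. This happens exactly when its sampling times lie in no arithmetic progression with difference at least $2\pi/L$. A Halpern version with diminishing stepsizes converges strongly without knowledge of $L$.

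**Keywords:** equilibrium problem, multi-step method, Mann iteration, Lookahead, pseudomonotone bifunction, Wirtinger inequality.

**AMS Subject Classification:** 65J15; 47J20; 47J25; 90C33.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem (EP) asks for $x^*\in C$ with
$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$
Its solution set is written $EP(f,C)$. The choice $f(x,y)=\langle Ax,y-x\rangle$ gives a variational inequality.

Proximal-like methods [7, 11] are built from the step
$$T_\lambda x=\operatorname{prox}_{\lambda f(x,\cdot)}(x)=\arg\min\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2:\ y\in C\Big\}. \tag{1.2}$$
The iterates of $T_\lambda$ diverge already when $A$ is a rotation of the plane through a right angle. The extragradient method [9, 18] repairs this with a *corrector*, a step that starts from the old point but uses the bifunction at a predicted point.

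Zykina and Melenchuk [21] proposed taking two steps before correcting, and Nguyen et al. [12] carried this over to EPs. Anh and Hieu [1] added Mann averaging:
$$\begin{cases} y_n=T_{\lambda_n}x_n,\quad z_n=T_{\rho_n}y_n,\\ t_n=\operatorname{prox}_{\rho_n f(z_n,\cdot)}(x_n),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)t_n.\end{cases} \tag{1.3}$$
They proved weak convergence for pseudomonotone Lipschitz-type bifunctions, and strong convergence of a Halpern variant. Under strong pseudomonotonicity they also dispensed with knowledge of the constants.

In that analysis convergence comes from the corrector $t_n$: the proof remains valid when the extra step and the averaging are switched off. This raises two questions. What do repeated steps and averaging achieve on their own? How far may the steps run before one has to average? To answer them we delete the corrector and consider
$$x_{n+1}=\alpha x_n+(1-\alpha)T_\lambda^k x_n. \tag{1.4}$$
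We call $k\lambda$ the *horizon* of (1.4).

For gradient steps, (1.4) is the Lookahead method [20]. Its local convergence in games was studied in [6], and bilinear games were treated in [8]. Pethick, Xie and Cevher [13] proved global convergence for $k=2$ without constraints, even for certain nonmonotone operators. For larger $k$ they assume cocoercivity or put a corrector into the inner steps. Sanyal et al. [15] analyse the multipliers of (1.4) on rotations. They also state a reduction of unconstrained differentiable monotone problems to rotations, through the Lipschitz constant of the averaged map. We do not use that statement; compare Example 3 below. To our knowledge, the admissible horizon has not been determined for constrained, nonsmooth or pseudomonotone problems.

We work under Conditions (A1)–(A5) of Section 2. Our Lipschitz condition is Antipin's [2]. It is stronger than the Lipschitz-type condition in [1], but it covers the examples given there and allows nonsmooth convex terms. We prove three results.

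1. For fixed $\alpha$ and $k\to\infty$, the threshold for $k\lambda L$ in (1.4) is $2\pi-(2\pi+o(1))/\sqrt{\alpha k}$. Both terms are exact (Theorem 1).
2. An arbitrary nonnegative averaging rule with bounded horizon solves all problems of the class, for all small stepsizes, if and only if it passes a scalar test on rotations (Theorem 2). In this regime nonlinearity, constraints, nonsmoothness and the lack of monotonicity create no further obstruction.
3. Suitable rules, which need only three sampling times, pass the test for every $L$. With Halpern anchoring and diminishing stepsizes they converge strongly to the nearest solution. All parameters are fixed in advance, and strong pseudomonotonicity is not needed (Theorem 3).

The constant $2\pi$ is that of Yorke's theorem [19]: a nonconstant periodic orbit of an $L$-Lipschitz vector field has period at least $2\pi/L$. The approach to this theorem through Wirtinger's inequality, and discrete versions of it, are found in [5]. Our main tool, Lemma 6, is a sharp quantitative counterpart for constrained proximal orbits that return only approximately. In Section 4 we combine several approximate periods. This adapts an idea that Suzuki [16] used for exact common fixed points of semigroups.

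Section 2 collects assumptions and elementary estimates. Sections 3, 4 and 5 prove the three theorems in turn, and Section 6 gives examples.

## 2 Preliminaries

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. For a given $L>0$ we consider the following conditions.

**(A1)** $f$ is pseudomonotone on $C$.

**(A2)** For all $x,x',y,z\in C$,
$$|f(x,y)-f(x,z)-f(x',y)+f(x',z)|\le L\|x-x'\|\,\|y-z\|.$$

**(A3)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

**(A4)** $EP(f,C)\neq\emptyset$.

**(A5)** Either $f$ is monotone, or $f(\cdot,y)$ is weakly sequentially upper semicontinuous for each $y\in C$.

Condition (A2) holds for $f(x,y)=\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)$ when $A$ is $L$-Lipschitz, whatever $\varphi$ is. It also holds when $\nabla_yf(x,y)$ exists and is $L$-Lipschitz in $x$. It implies
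$$|f(x,y)-f(p,y)+f(p,x)|\le L\|x-p\|\,\|y-x\|,\quad \forall p,x,y\in C. \tag{2.1}$$
In particular $|f(x,y)+f(y,x)|\le L\|x-y\|^2$, and the Lipschitz-type condition of [1] holds with $c_1=c_2=L/2$. By (2.1) and (A3), $f(\cdot,y)$ is upper semicontinuous in norm, so (A5) is automatic in finite dimensions.

The *rotation problem with frequency* $\omega$ is given by
$$C=\mathcal H=\mathbb R^2\cong\mathbb C,\qquad f(x,y)=\langle \mathrm i\omega x,y-x\rangle .$$
For $0<\omega\le L$ it satisfies (A1)–(A5). Its only solution is $0$, and $T_\lambda x=(1-\mathrm i\lambda\omega)x$.

We measure accuracy by the residual
$$r(x)=\inf\{\sigma\ge0:\ f(x,y)\ge-\sigma\|y-x\|\ \ \forall y\in C\}\in[0,+\infty],$$
which vanishes exactly on $EP(f,C)$. When $\lambda$ is fixed we write $T=T_\lambda$ and $\eta=\lambda L$. Under (A3), the characterization of the proximal mapping [4, Proposition 12.26] reads
$$\lambda\{f(x,y)-f(x,Tx)\}\ge\langle x-Tx,\,y-Tx\rangle,\quad\forall y\in C. \tag{2.2}$$

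**Lemma 1.** *Under (A2) and (A3), for all $x,x'\in C$:*

(i) $\|Tx-Tx'\|\le(1+\eta)\|x-x'\|$;

(ii) $\|Tx-x\|^2\le-\lambda f(x,Tx)$, $\ \|Tx-x\|\le\lambda r(x)$, *and* $\lambda r(Tx)\le(1+\eta)\|Tx-x\|$.

*If (A1) also holds, then for all $x^*\in EP(f,C)$ and $p\in C$:*

(iii) $\|Tx-x^*\|^2\le\|x-x^*\|^2+\lambda^2r(x)^2$;

(iv) $\|Tx-x^*\|^2+2\lambda f(p,Tx)\le\|x-x^*\|^2+2\lambda f(p,x)+\eta^2\|x-p\|^2$.

*Proof.* Add (2.2) at $x$ with $y=Tx'$ to (2.2) at $x'$ with $y=Tx$. By (A2),
$$\|Tx-Tx'\|^2-\langle x-x',Tx-Tx'\rangle\le\eta\|x-x'\|\,\|Tx-Tx'\|,$$
which gives (i).

The first inequality in (ii) is (2.2) with $y=x$, and it implies the second. For the third, (2.1) and (2.2) give
$$\lambda f(Tx,y)\ge\lambda\{f(x,y)-f(x,Tx)\}-\eta\|Tx-x\|\|y-Tx\|\ge-(1+\eta)\|Tx-x\|\|y-Tx\|.$$

By (A1) we have $f(x,x^*)\le0$. Hence (2.2) with $y=x^*$ yields
$$\|Tx-x^*\|^2\le\|x-x^*\|^2-\|Tx-x\|^2-2\lambda f(x,Tx).$$
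For (iii), use $-f(x,Tx)\le r(x)\|Tx-x\|$. For (iv), use
$$-f(x,Tx)\le f(p,x)-f(p,Tx)+L\|x-p\|\|Tx-x\|.$$
In both cases conclude with $2ab-b^2\le a^2$. □

**Lemma 2.** *Under (A1)–(A5):*

(i) *$EP(f,C)$ is closed and convex.*

(ii) *If $w_n\in C$, $w_n\rightharpoonup p$ and $r(w_n)\to0$, then $p\in EP(f,C)$.*

(iii) *Let $\{x_n\}$ be bounded, with all weak cluster points in $EP(f,C)$. If $\|x_n-p\|^2-\|x_n-q\|^2$ converges for all $p,q\in EP(f,C)$, then $\{x_n\}$ converges weakly to a solution.*

*Proof.* Suppose that $p\in C$ and $f(y,p)\le0$ for all $y\in C$. With $y_t=p+t(y-p)$ and $0<t\le1$,
$$tf(p,y)\ge f(p,y_t)\ge-f(y_t,p)-Lt^2\|y-p\|^2\ge-Lt^2\|y-p\|^2 .$$
Dividing by $t$ and letting $t\to0$ shows that $p$ is a solution. With (A1), this gives
$$EP(f,C)=\{p\in C: f(y,p)\le0\ \ \forall y\in C\},$$
and (i) follows from (A3).

In (ii) we have $p\in C$ and $\liminf f(w_n,y)\ge0$ for every $y\in C$. Weak upper semicontinuity then gives $f(p,y)\ge0$. If instead $f$ is monotone, then $f(y,p)\le\liminf f(y,w_n)\le0$ by (A3), and the description above applies.

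In (iii), let $p,q$ be weak cluster points. The sequence $\langle x_n,p-q\rangle$ converges, so $\langle p,p-q\rangle=\langle q,p-q\rangle$ and $p=q$. □

We also use two known results.

**Lemma 3** (Wirtinger's inequality; see [3]). *If $\gamma:[0,\Lambda]\to\mathbb R^d$ is Lipschitz, $\gamma(0)=\gamma(\Lambda)$, and $p$ is the mean value of $\gamma$, then*
$$\int_0^\Lambda\|\gamma-p\|^2\,ds\le\Big(\frac{\Lambda}{2\pi}\Big)^2\int_0^\Lambda\|\gamma'\|^2\,ds .$$

**Lemma 4** [14, Lemma 2.6]. *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$, $b_n\in\mathbb R$, and $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$. Suppose that $\limsup_j b_{n_j}\le0$ for every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

## 3 Mann multi-step algorithm without corrector

**Algorithm 1.**

**Initialization.** Take $x_0\in C$, $\lambda>0$, $\alpha\in(0,1)$ and an integer $k\ge1$.

**Step 1.** Compute $w_n=T_\lambda^kx_n$.

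**Step 2.** Put $x_{n+1}=\alpha x_n+(1-\alpha)w_n$, increase $n$ by one and return to Step 1.

Averaging decreases the squared distance to a solution by a multiple of $\|w_n-x_n\|^2$. The danger is an orbit that travels far and comes back close to its starting point. We control such orbits by an isoperimetric inequality for the bifunction.

**Lemma 5.** *Assume (A2). For $u_0,\dots,u_m\in C$ put $d_i=\|u_{i+1}-u_i\|$ and $D=\|u_m-u_0\|$. Then*
$$f(u_0,u_m)\le\sum_{i<m}f(u_i,u_{i+1})+\frac{L}{2\pi}\Big(D+\sum_{i<m}d_i\Big)^2+\frac L2\Big(D^2+\sum_{i<m}d_i^2\Big).$$

*Proof.* The closed polygon $u_0,\dots,u_m,u_0$ has length $\Lambda=D+\sum d_i$, which we may assume positive. Let $\gamma$ be its arclength parametrization and $p\in C$ the mean value of $\gamma$. The polygon lies in a finite-dimensional subspace, so Lemma 3 and the Cauchy–Schwarz inequality give
$$\int_0^\Lambda\|\gamma-p\|\,ds\le\frac{\Lambda^2}{2\pi}.$$
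Apply (2.1) to each pair $(u_i,u_{i+1})$ and to $(u_0,u_m)$. The values of $f(p,\cdot)$ cancel, and we obtain
$$f(u_0,u_m)-\sum_{i<m}f(u_i,u_{i+1})\le L\Big(\|u_0-p\|D+\sum_{i<m}\|u_i-p\|d_i\Big).$$
On a side of length $d$ with an endpoint $a$, the triangle inequality gives
$$\|a-p\|\,d\le\int_{\rm side}\|\gamma-p\|\,ds+\frac{d^2}{2}.$$
Summing over all sides proves the lemma. □

The next lemma bounds the speed of an orbit by the distance between its endpoints. It requires no monotonicity of any kind.

**Lemma 6.** *For each $\varepsilon\in(0,1]$ there is $K\ge2$, depending only on $\varepsilon$, with the following property. Assume (A2) and (A3), and let the integer $m\ge1$ and the number $\delta$ satisfy*
$$K/m\le\delta\le1/K,\qquad m\lambda L\le2\pi(1-\delta).$$
*Let $u_0\in C$, $u_i=T^iu_0$, $d_i=\|u_{i+1}-u_i\|$ and $D=\|u_m-u_0\|$. Then there is an integer $J$ with $1\le J\le m/2-1$ such that*

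(i) $\displaystyle\sum_{i=J}^{m-1}d_i^2\le(1+\varepsilon)\frac{D^2}{\delta^2m}$;

(ii) $\|u_j-u_m\|\le KD$ *for* $0\le j\le J+1$;

(iii) $\displaystyle\lambda r(u_m)\le\frac{KD}{\delta m}$.

*Proof.* **Step 1: constants.** Define $g>0$ by $(1+g)^4=1+\varepsilon$, and put $b=2g(1+g)$. Then $g<1/4$ and $b<1$. Choose $W\ge1$ with
$$(1+W/2)^{-b}\le \frac{g}{1+g}.$$
Then choose $K$ so large that
$$K\ge2e^{2\pi},\qquad K^2\ge(W+2)^3,\qquad \frac{19(W+2)+6}{K}\le2g^2,\qquad \frac5K\le\frac{g^2}{(1+g)^2}. \tag{3.1}$$

Condition (A2) persists when $L$ is increased, so we may assume $\eta=2\pi(1-\delta)/m$. Since $m\ge K^2$, we have $\eta\le1$. Put $J=\lceil W\delta m\rceil$. Because $\delta m\ge2$ and $K\ge 2(W+1)$,
$$J+1\le(W+1)\delta m\le m/2.$$
Define
$$D_j=\|u_j-u_m\|,\qquad S_j=\Big(\sum_{i=j}^{m-1}d_i^2\Big)^{1/2},\qquad \delta_j=\delta+\frac jm,\qquad t_j=\frac1{m\delta_j}.$$
For $1\le j\le J+1$ we have
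$$\delta_j\le(W+2)\delta\le\frac{W+2}{K},\qquad t_j\le\frac1K,\qquad \delta_{j-1}=(1-t_j)\delta_j. \tag{3.2}$$

**Step 2: a recursion for $D_j$.** Let $1\le j\le J+1$, and apply Lemma 5 to $u_j,\dots,u_m$. Use $-\lambda f(u_i,u_{i+1})\ge d_i^2$ from Lemma 1(ii), and $\sum_{i=j}^{m-1}d_i\le\sqrt{m-j}\,S_j$. This gives
$$-\lambda f(u_j,u_m)\ge\Big(1-(1-\delta)\frac{m-j+\pi}{m}\Big)S_j^2-\frac{2}{\sqrt m}S_jD_j-\eta D_j^2. \tag{3.3}$$
The coefficient of $S_j^2$ is at least
$$\delta_j-\frac{\delta j}{m}-\frac\pi m\ge\Big(1-\frac5K\Big)\delta_j.$$

Next, (2.2) at $u_{j-1}$ with $y=u_m$, followed by (2.1), gives
$$\langle u_j-u_{j-1},u_m-u_j\rangle\ge\lambda\{f(u_{j-1},u_j)-f(u_{j-1},u_m)\}\ge-\lambda f(u_j,u_m)-\eta d_{j-1}D_j .$$
Expanding $D_{j-1}^2$, we obtain
$$D_{j-1}^2\ge D_j^2+d_{j-1}^2-2\eta d_{j-1}D_j-2\lambda f(u_j,u_m)\ge(1-\eta^2)D_j^2-2\lambda f(u_j,u_m).$$
Together with (3.3), this yields
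$$D_{j-1}^2\ge(1-3\eta)D_j^2+2\Big(1-\frac5K\Big)\delta_jS_j^2-\frac4{\sqrt m}S_jD_j .$$
Now use $3\eta\le19/m=19\delta_jt_j$ and Young's inequality
$$\frac4{\sqrt m}S_jD_j\le\frac{2\delta_jS_j^2}{1+g}+2(1+g)t_jD_j^2 .$$
With the last condition in (3.1), we arrive at
$$D_{j-1}^2\ge\big(1-(2+2g+19\delta_j)t_j\big)D_j^2+\frac{2g}{(1+g)^2}\,\delta_jS_j^2. \tag{3.4}$$

**Step 3: solving the recursion.** Put $z_j=D_j^2/\delta_j^2$. By (3.1) and (3.2), we have $19\delta_j+6t_j\le2g^2$ and $2+2g+19\delta_j\le3$. Since $(1-t_j)^{-2}\ge1+2t_j$ and $t_j\le1/3$,
$$\frac{1-(2+2g+19\delta_j)t_j}{(1-t_j)^2}\ge1-(2g+19\delta_j+6t_j)t_j\ge1-bt_j .$$
Dividing (3.4) by $\delta_{j-1}^2$ therefore gives
$$z_{j-1}\ge(1-bt_j)z_j+bt_j\,\frac{mS_j^2}{(1+g)^3},\qquad1\le j\le J+1. \tag{3.5}$$

We have $\sum_{j=1}^Jt_j=\sum_{j=1}^J(\delta m+j)^{-1}\ge\ln(1+W/2)$. Hence
$$\Pi:=\prod_{j=1}^J(1-bt_j)\le \frac g{1+g}.$$
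Iterate (3.5), using $S_j\ge S_J$ for $j\le J$ and $z_J\ge0$. We obtain
$$\frac{D^2}{\delta^2}=z_0\ge(1-\Pi)\frac{mS_J^2}{(1+g)^3}\ge\frac{mS_J^2}{1+\varepsilon},$$
which is (i).

Inequality (3.5) also gives $z_{j-1}\ge(1-t_j)z_j=(\delta_{j-1}/\delta_j)z_j$. Thus
$$D_j^2\le(\delta_j/\delta)^3D^2\le(W+2)^3D^2\le K^2D^2\qquad(j\le J+1),$$
which is (ii).

Finally, $m-J\ge m/2$, so by (i) some $i\in[J,m-1]$ has $d_i\le2D/(\delta m)$. Lemma 1(i) and (ii) then give
$$\lambda r(u_m)\le(1+\eta)^{m-i}d_i\le e^{2\pi}d_i .$$
Since $K\ge2e^{2\pi}$, this proves (iii). □

**Theorem 1 [Sharp horizon].** *Let $\alpha\in(0,1)$ and $c>0$, $c\ne1$. There is $k_0$, depending only on $\alpha$ and $c$, such that the following holds for all $k\ge k_0$.*

(a) *Let $c>1$ and*
$$0<k\lambda L\le2\pi\Big(1-\frac c{\sqrt{\alpha k}}\Big).$$
*For every problem satisfying (A1)–(A5) and every $x_0\in C$, the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a solution. Moreover, $\sum_n r(w_n)^2<\infty$.*

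(b) *Let $c<1$ and*
$$k\lambda L\ge2\pi\Big(1-\frac c{\sqrt{\alpha k}}\Big).$$
*There is a rotation problem with frequency in $(0,L]$ on which $\|x_n\|\to\infty$ for every $x_0\ne0$.*

*Proof.* Put $\delta=c/\sqrt{\alpha k}$ and $\theta=1-\alpha$. Below, $o(1)$ denotes a quantity that depends only on $k,\alpha,c$ and tends to zero as $k\to\infty$.

(a) Fix $\varepsilon\in(0,1]$ with $1+\varepsilon<c^2$, and let $K$ be given by Lemma 6. For large $k$ that lemma applies with $m=k$. Note that $\eta\le2\pi/k$ and $\delta k\to\infty$. Put
$$\kappa=\alpha\Big(1-\frac{1+\varepsilon}{c^2}\Big)>0,\qquad\rho_n=\|w_n-x_n\|,\qquad h_n=\max\{\lambda f(w_n,x_n),0\}.$$

Fix $x^*\in EP(f,C)$ and write $u_j=T^jx_n$. Sum Lemma 1(iv), with $p=w_n$, over the points $u_0,\dots,u_J$. By Lemma 6(ii) and (iii),
$$\begin{aligned}\|u_{J+1}-x^*\|^2&\le\|x_n-x^*\|^2+2h_n-2\lambda f(w_n,u_{J+1})+k\eta^2K^2\rho_n^2\\&\le\|x_n-x^*\|^2+2h_n+\Big(\frac{2K^2}{\delta k}+\frac{4\pi^2K^2}{k}\Big)\rho_n^2 .\end{aligned}$$
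For the remaining steps, Lemma 1(iii), Lemma 1(ii) and Lemma 6(i) give
$$\|w_n-x^*\|^2-\|u_{J+1}-x^*\|^2\le(1+\eta)^2\sum_{i=J}^{k-2}d_i^2\le\Big(1+\frac{2\pi}k\Big)^2(\alpha-\kappa)\rho_n^2 .$$
Insert these two estimates into the identity
$$\|x_{n+1}-x^*\|^2=\alpha\|x_n-x^*\|^2+\theta\|w_n-x^*\|^2-\alpha\theta\rho_n^2 .$$
The result is
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+2\theta h_n-(\theta\kappa-o(1))\rho_n^2. \tag{3.6}$$

In the presence of constraints, $h_n$ need not be bounded by a multiple of $\rho_n^2$. We therefore estimate its sum over the iterations. By (2.1),
$$f(w_{n+1},x_{n+1})\le f(w_n,x_{n+1})-f(w_n,w_{n+1})+L\|w_{n+1}-w_n\|\rho_{n+1}.$$
Convexity gives $f(w_n,x_{n+1})\le\alpha f(w_n,x_n)$, and we have $\|w_{n+1}-w_n\|\le\rho_n+\rho_{n+1}$. Hence Lemma 6(iii) yields
$$h_{n+1}\le\alpha h_n+\Big(\frac{K\rho_n}{\delta k}+\frac{2\pi\rho_{n+1}}{k}\Big)(\rho_n+\rho_{n+1})\le\alpha h_n+o(1)(\rho_n^2+\rho_{n+1}^2).$$
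Summation gives, for every $N$,
$$\theta\sum_{n=0}^Nh_n\le h_0+o(1)\sum_{n=0}^N\rho_n^2. \tag{3.7}$$
Summing (3.6) and using (3.7), we find for large $k$ that
$$\frac{\theta\kappa}2\sum_{n=0}^\infty\rho_n^2\le\|x_0-x^*\|^2+2h_0 .$$

Consequently $\sum h_n<\infty$ by (3.7), and $\sum r(w_n)^2<\infty$ by Lemma 6(iii). By (3.6), $\|x_n-x^*\|$ converges for every solution $x^*$. Since $\|x_n-w_n\|\to0$, Lemma 2(ii) and (iii) give weak convergence to a solution.

(b) Put $\phi=2\pi(1-\delta)$, which is positive for large $k$, and take $\omega=\phi/(k\lambda)\le L$. On the rotation problem with this frequency,
$$x_{n+1}=(\alpha+\theta\zeta)x_n,\qquad\zeta=(1-\mathrm i\phi/k)^k=e^{-\mathrm i\phi}+O(1/k).$$
Here $|\zeta|^2-1=(4\pi^2+o(1))/k$ and $\alpha|\zeta-1|^2=(4\pi^2c^2+o(1))/k$. Therefore
$$|\alpha+\theta\zeta|^2-1=\theta\big(|\zeta|^2-1-\alpha|\zeta-1|^2\big)=\frac{4\pi^2\theta}{k}\big(1-c^2+o(1)\big),$$
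which is positive for large $k$. □

*Remark 1.* In case (a) we have $\min_{n\le N}r(w_n)=o(N^{-1/2})$ as $N\to\infty$.

## 4 Mean value multi-step algorithm

In the spirit of Mann's mean value methods [10], we now average all the inner iterates with arbitrary nonnegative weights. Let $\mu$ be a Borel probability measure on a bounded interval $[0,\tau]$, and define
$$\Phi_\lambda x=\int T_\lambda^{\lfloor t/\lambda\rfloor}x\,d\mu(t),\qquad v_\lambda(x)=\Big(\int\big\|T_\lambda^{\lfloor t/\lambda\rfloor}x-\Phi_\lambda x\big\|^2d\mu(t)\Big)^{1/2}.$$
Thus $\Phi_\lambda x$ is a finite convex combination of $x,T_\lambda x,\dots,T_\lambda^{\lfloor\tau/\lambda\rfloor}x$. Algorithm 1 is the case where $\mu$ has two atoms, at $0$ and $k\lambda$.

**Algorithm 2.**

**Initialization.** Take $x_0\in C$, a measure $\mu$ as above, and a nonincreasing sequence $\lambda_n>0$.

**Iterative step.** Compute $x_{n+1}=\Phi_{\lambda_n}x_n$.

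The relevant condition on $\mu$ is

**(B)** $\ \big|\int e^{\mathrm i\omega t}d\mu(t)\big|<1$ for all $\omega\in(0,L]$.

The modulus equals one exactly when $e^{\mathrm i\omega t}$ is constant on the support of $\mu$. So (B) says that the support lies in no set $t_0+s\mathbb Z$ with $s\ge2\pi/L$. It puts no upper bound on $\tau L$.

**Lemma 7.** *Assume (A2), (A3) and (B). There are $B\ge\max\{1,\tau\}$ and $\lambda^\circ>0$, depending only on $\mu$ and $L$, with the following property. For every $\lambda\in(0,\lambda^\circ]$ and $x\in C$ there is an integer $N\in[0,B/\lambda]$ such that $w=T_\lambda^Nx$ satisfies*
$$\|\Phi_\lambda x-w\|+r(w)\le Bv_\lambda(x).$$

*Proof.* Consider the subgroup of $\mathbb R$ generated by the differences of points of $\operatorname{supp}\mu$. If it missed $(0,2\pi/L)$, it would be contained in $s\mathbb Z$ for some $s\ge2\pi/L$, contrary to (B). Hence there are points $t_i,s_i\in\operatorname{supp}\mu$, with repetitions allowed, such that
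$$q:=\sum_{i=1}^\nu(t_i-s_i)\in(0,2\pi/L).$$
Let $K$ be the constant of Lemma 6 for $\varepsilon=1$. Fix $\delta\in(0,1/K]$ and $\beta>0$ with
$$4\nu\beta\le q/2,\qquad L(q+4\nu\beta)\le2\pi(1-\delta).$$
Put $\lambda^\circ=\min\{\beta,\,q\delta/(2K)\}$.

Let $\lambda\le\lambda^\circ$, $u_j=T^jx$, $v=v_\lambda(x)$ and $k=\lfloor\tau/\lambda\rfloor$. In the rest of the proof, the constants in $O(\cdot)$ depend only on $\mu$ and $L$.

The $\beta$-neighbourhood of each $t_i$ and each $s_i$ has positive measure. By the definition of $v$, each of them contains a point $t\in[0,\tau]$ with $\|u_{\lfloor t/\lambda\rfloor}-\Phi_\lambda x\|=O(v)$. We thus obtain integers $a_i,b_i\in[0,k]$ with
$$|\lambda a_i-t_i|\le2\beta,\qquad|\lambda b_i-s_i|\le2\beta,\qquad\|u_{a_i}-\Phi_\lambda x\|+\|u_{b_i}-\Phi_\lambda x\|=O(v).$$
By Lemma 1(i), $T^j$ is $e^{j\lambda L}$-Lipschitz. Therefore
$$\|u_{a_i+j}-u_{b_i+j}\|=O(v),\qquad0\le j\le(2\nu+1)k. \tag{4.1}$$

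Define $N_0=\nu k$ and $N_i=N_{i-1}+a_i-b_i$ for $1\le i\le\nu$. Then $N_{i-1}\ge k\ge b_i$, and all $N_i$ are at most $2\nu k$. Applying (4.1) with $j=N_{i-1}-b_i$ and summing over $i$ gives
$$\|u_{N_\nu}-u_{N_0}\|=O(v).$$
The integer $m=N_\nu-N_0$ satisfies $|m\lambda-q|\le4\nu\beta$. Hence
$$m\lambda\ge q/2,\qquad m\ge K/\delta,\qquad m\lambda L\le2\pi(1-\delta).$$
Lemma 6(iii), applied to the orbit starting at $u_{N_0}$, now gives $r(u_{N_\nu})=O(v)$.

It remains to return to the vicinity of $\Phi_\lambda x$. For some $i$, the integer $P=a_i-b_i$ satisfies $q/(2\nu\lambda)\le P\le k$. Let $N=b_i+lP$, where $l\ge0$ is the least integer for which $N\ge N_\nu$. Then $N\le(2\nu+1)k$ and $l=O(1)$. Using (4.1) $l$ times gives $\|u_N-u_{b_i}\|=O(v)$, and hence $\|u_N-\Phi_\lambda x\|=O(v)$.

Finally, Lemma 1(ii) implies $r(Tu)\le(1+\eta)r(u)$ for all $u\in C$. Thus $r(u_N)=O(v)$, and $w=u_N$ has the required properties. □

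**Lemma 8.** *Assume (A1)–(A4) and (B). There are $\Gamma\ge1$ and $\bar\lambda\in(0,\lambda^\circ]$, depending only on $\mu$ and $L$, such that the following holds. For every $p\in C$ with $r(p)<\infty$, the function*
$$G(p,x)=2f(p,x)+\Gamma\big(\|x-p\|+r(p)\big)^2$$
*is nonnegative and convex in $x\in C$. If $0<\lambda\le\bar\lambda$, $y=\Phi_\lambda x$, and $w$ is the point given by Lemma 7, then for all $x^*\in EP(f,C)$,*
$$\|y-x^*\|^2+\lambda G(w,y)+\tfrac12v_\lambda(x)^2\le\|x-x^*\|^2+\lambda G(p,x). \tag{4.2}$$

*Proof.* Put $\sigma=\|x-p\|+r(p)$. Convexity of $G(p,\cdot)$ follows from (A3). Nonnegativity follows from $2f(p,x)\ge-2r(p)\|x-p\|\ge-\sigma^2$.

Let $u_j=T^jx$ and $v=v_\lambda(x)$. By Lemma 1(i) and (ii),
$$\|u_{j+1}-p\|\le\|Tu_j-Tp\|+\|Tp-p\|\le(1+\eta)\|u_j-p\|+\lambda r(p).$$
With $E=Be^{BL}$, it follows that $\|u_j-p\|\le E\sigma$ for $j\le B/\lambda$. In particular $\|y-p\|\le E\sigma$ and $\|w-p\|\le E\sigma$.

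Summing Lemma 1(iv), we get for $j\le\tau/\lambda$
$$\|u_j-x^*\|^2+2\lambda f(p,u_j)\le\|x-x^*\|^2+2\lambda f(p,x)+\lambda\tau L^2E^2\sigma^2 .$$
Take $j=\lfloor t/\lambda\rfloor$ and integrate against $\mu$. The first term on the left has mean $\|y-x^*\|^2+v^2$. By convexity, the second has mean at least $2\lambda f(p,y)$. Moreover, (2.1) gives
$$f(w,y)\le f(p,y)-f(p,w)+L\|w-p\|\|y-w\|\le f(p,y)+(E+2LE^2)\sigma^2 .$$
With $\Gamma=\tau L^2E^2+2E+4LE^2$, we conclude that
$$\|y-x^*\|^2+v^2+2\lambda f(w,y)\le\|x-x^*\|^2+\lambda G(p,x).$$
Lemma 7 gives $G(w,y)\le2f(w,y)+\Gamma B^2v^2$. Hence (4.2) holds with $\bar\lambda=\min\{\lambda^\circ,1/(2\Gamma B^2)\}$. □

**Theorem 2 [Rotations are the only obstruction].** *Let $\mu$ be a probability measure on $[0,\tau]$ and let $L>0$. The following statements are equivalent.*

(a) *There is $\bar\lambda>0$ such that Algorithm 2 converges weakly to a solution for every problem satisfying (A1)–(A5), every $x_0\in C$, and every nonincreasing sequence $\{\lambda_n\}\subset(0,\bar\lambda]$.*

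(b) *For each $\omega\in(0,L]$ there are arbitrarily small constant stepsizes with which Algorithm 2, started at $x_0=1$, converges to $0$ on the rotation problem with frequency $\omega$.*

(c) *Condition (B) holds; that is, the support of $\mu$ lies in no arithmetic progression with difference at least $2\pi/L$.*

*Proof.* Clearly (a) implies (b).

Suppose that (c) fails. Then for some $\omega\in(0,L]$ the function $e^{-\mathrm i\omega t}$ has a constant value $\xi$ on $\operatorname{supp}\mu$. On the rotation problem with this frequency, $\Phi_\lambda$ is multiplication by
$$Z_\lambda=\int(1-\mathrm i\lambda\omega)^{\lfloor t/\lambda\rfloor}d\mu(t).$$
Uniformly in $t\in[0,\tau]$, the integrand has modulus $1+\lambda\omega^2t/2+O(\lambda^2)$ and argument $-\omega t+O(\lambda)$. Hence
$$|Z_\lambda|\ge\operatorname{Re}(\bar\xi Z_\lambda)=1+\frac{\lambda\omega^2}2\int t\,d\mu(t)+O(\lambda^2).$$
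If $\int t\,d\mu>0$, then $|Z_\lambda|>1$ for all small $\lambda$. Otherwise $\mu$ is concentrated at $0$ and $Z_\lambda=1$. In both cases (b) fails.

Finally assume (c), and take $\bar\lambda$ from Lemma 8. Let $w_n$ be the point of Lemma 7 for $x_n$ and $\lambda_n$, and put $v_n=v_{\lambda_n}(x_n)$. For $n\ge1$ and $x^*\in EP(f,C)$ define
$$V_n(x^*)=\|x_n-x^*\|^2+\lambda_nG(w_{n-1},x_n). \tag{4.3}$$
Since $G\ge0$ and $\lambda_{n+1}\le\lambda_n$, inequality (4.2) gives
$$0\le V_{n+1}(x^*)\le V_n(x^*)-\tfrac12v_n^2 .$$
So $V_n(x^*)$ converges, $\{x_n\}$ is bounded, and $v_n\to0$.

By Lemma 7, $\|x_{n+1}-w_n\|\to0$ and $r(w_n)\to0$. By Lemma 2(ii), all weak cluster points of $\{x_n\}$ are solutions. The second term in (4.3) does not depend on $x^*$. Thus $\|x_n-p\|^2-\|x_n-q\|^2=V_n(p)-V_n(q)$ converges for all solutions $p,q$, and Lemma 2(iii) proves (a). □

## 5 Halpern multi-step algorithm without known constants

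Some measures satisfy (B) for every $L$. We use them with diminishing stepsizes, under the following conditions.

**(C1)** The support of $\mu$ lies in no arithmetic progression.

**(C2)** $\{\lambda_n\}$ is positive and nonincreasing, and $\lambda_n\to0$.

**(C3)** $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

None of them involves the problem data. Condition (C1) holds for the uniform distribution on an interval and for three atoms at $0,1,\sqrt2$. It never holds for a measure supported on two points. The stepsizes may decrease arbitrarily slowly. The anchoring step below is Halpern's [17].

**Algorithm 3.**

**Initialization.** Take $x_0\in C$ and parameters satisfying (C1)–(C3).

**Step 1.** Compute $y_n=\Phi_{\lambda_n}x_n$.

**Step 2.** Put $x_{n+1}=\beta_nx_0+(1-\beta_n)y_n$, increase $n$ by one and return to Step 1.

**Theorem 3.** *Suppose that (A1)–(A5) hold for some $L>0$, and that (C1)–(C3) hold. Then the sequence $\{x_n\}$ of Algorithm 3 converges strongly to the metric projection $x^\dagger$ of $x_0$ onto $EP(f,C)$.*

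*Proof.* The point $x^\dagger$ exists by (A4) and Lemma 2(i). Condition (C1) implies (B). By (C2), Lemmas 7 and 8 apply for all large $n$, and we consider only such $n$. Define $w_n$, $v_n$ and $V_n=V_n(x^\dagger)$ as in the proof of Theorem 2. By (4.2),
$$\|y_n-x^\dagger\|^2+\lambda_nG(w_n,y_n)\le V_n-\tfrac12v_n^2. \tag{5.1}$$
In particular $v_n^2\le2V_n$ and $\|y_n-x^\dagger\|^2\le V_n$. Lemma 7 then gives
$$\|w_n-x_0\|+r(w_n)\le(\sqrt2B+1)\sqrt{V_n}+\|x^\dagger-x_0\|.$$
We also have $f(w_n,x_0)\le-f(x_0,w_n)+L\|w_n-x_0\|^2$, and $f(x_0,\cdot)$ has a continuous affine minorant by (2.2). Hence $G(w_n,x_0)\le M(1+V_n)$ with $M$ independent of $n$. By convexity and nonnegativity of $G(w_n,\cdot)$,
$$\lambda_{n+1}G(w_n,x_{n+1})\le(1-\beta_n)\lambda_nG(w_n,y_n)+\beta_n\lambda_nM(1+V_n). \tag{5.2}$$

As soon as $M\lambda_n\le1/2$, relations (5.1), (5.2) and the convexity of $\|\cdot\|^2$ yield
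$$V_{n+1}\le\Big(1-\frac{\beta_n}2\Big)V_n+\frac{\beta_n}2\big(2\|x_0-x^\dagger\|^2+1\big).$$
Therefore $\{V_n\}$, $\{x_n\}$ and $\{y_n\}$ are bounded.

Next, the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives
$$\|x_{n+1}-x^\dagger\|^2\le(1-\beta_n)\|y_n-x^\dagger\|^2+2\beta_n\langle x_0-x^\dagger,x_{n+1}-x^\dagger\rangle .$$
Combining it with (5.1) and (5.2), we obtain
$$V_{n+1}\le(1-\beta_n)\big(V_n-\tfrac12v_n^2\big)+\beta_nb_n, \tag{5.3}$$
where
$$b_n=2\langle x_0-x^\dagger,x_{n+1}-x^\dagger\rangle+M\lambda_n(1+V_n)$$
is a bounded sequence.

Take a subsequence with $\liminf_j(V_{n_j+1}-V_{n_j})\ge0$. By (5.3) and $\beta_n\to0$, we have $v_{n_j}\to0$. Lemma 7 gives $r(w_{n_j})\to0$ and $\|x_{n_j+1}-w_{n_j}\|\to0$. By Lemma 2(ii), every weak cluster point $p$ of $\{x_{n_j+1}\}$ is a solution, and so $\langle x_0-x^\dagger,p-x^\dagger\rangle\le0$. Since $\lambda_n\to0$, it follows that $\limsup_jb_{n_j}\le0$. Lemma 4 now gives $V_n\to0$, and hence $x_n\to x^\dagger$. □

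## 6 Examples

**Example 1.** The test problem of [1] is $f(x,y)=\langle Px+Qy+q,y-x\rangle$ on the nonnegative orthant. Here $Q$ is symmetric positive semidefinite and $Q-P$ is negative semidefinite. This bifunction is monotone and satisfies (A2) with $L=\|P-Q\|$. Suppose that it has a solution, and fix a horizon $\tau$ with $\tau\|P-Q\|<2\pi$. By Theorem 1, Algorithm 1 with $\lambda=\tau/k$ converges for all large $k$. The required $k$ depends only on $\alpha$ and $\tau\|P-Q\|$, and not otherwise on $Q$, $q$ or the dimension.

**Example 2.** Let $\mu$ have three atoms, at $0$, $2s$ and $5s$, where $\pi\le sL<2\pi$. Any two of these times are at least $2\pi/L$ apart. By Theorem 2, a rule that uses only two of them fails on some rotation problem for all small stepsizes. The three together satisfy (B). For small stepsizes their average therefore solves every problem satisfying (A1)–(A5).

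**Example 3.** The restriction to small stepsizes in the reduction to rotations cannot simply be dropped. Take Algorithm 1 with $k=2$, $\alpha=0.9$ and $\lambda L=3$. On a rotation problem with $s=\lambda\omega\in(0,3]$, the multiplier $Z$ satisfies
$$|Z|^2-1=0.1\,s^2(0.1\,s^2-1.6)<0,$$
so all these problems are solved. For the strongly monotone bifunction $f(x,y)=L\langle x,y-x\rangle$ on $C=\mathcal H$, however, we get $x_{n+1}=1.3\,x_n$.

## 7 Conclusions

Under (A1)–(A5), repeated proximal steps and averaging can replace the extragradient corrector. With many small steps, the limits of this replacement are those of planar rotations. For Mann averaging this gives the horizon $2\pi/L$ and its exact first correction. For general nonnegative weights it gives the necessary and sufficient condition (B). Rules that satisfy (B) for every $L$ lead to a strongly convergent algorithm that uses no constants of the problem.

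We do not claim that these algorithms are faster than the extragradient method. The thresholds $k_0$ and $\bar\lambda$ can be extracted from the proofs, but they are very conservative. We leave open the exact stepsize range for each small $k$, and whether Theorems 1 and 2 extend to the one-sided Lipschitz-type condition of [1].
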